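# Weight Averaging in Proximal Nash Learning: When a Low-Rank Anchor Changes the Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash Prox stabilizes Nash Learning from Human Feedback by regularizing toward a moving average of the weights. This extra term is meant to vanish at convergence. We show that for low-rank adapters (LoRA) it need not vanish, even when the adapter can represent every policy. Gradient noise and cyclic preferences make the two factors rotate while their product stays fixed, and the rotation shrinks their average. With learning rate $\alpha t^{-a}$ and averaging rate $1/(ct+1)$, there is a sharp transition at $a=1/2$. For $a>1/2$, the method converges locally to the intended equilibrium in every game. For $a\le 1/2$, on an open set of games, it almost surely cannot reach that equilibrium with bounded weights from any initialization. For Rock–Paper–Scissors we identify the limit: it is exactly the equilibrium of a more strongly regularized game.

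## 1 Introduction

Nash Learning from Human Feedback (NLHF; Munos et al., 2023) aligns a policy by solving a symmetric preference game. A Kullback–Leibler (KL) penalty of strength $\beta$ keeps the policy near a reference, and the solution $\pi^\star_\beta$ is called the regularized von Neumann winner (VNW). The formulation is designed for preferences that may contain cycles.

**Nash Prox.** Tiapkin et al. (2025) add a second KL penalty, of strength $\beta_{\rm tg}$, toward a target policy. They prove convergence when the target is a periodically refreshed copy of the current policy. Their practical algorithm, Nash Prox, uses an exponential moving average (EMA) of the weights instead, with rate $\kappa_t=1/(ct+1)$. No theorem is given for this version. In their language model experiments the trained weights are LoRA factors, and in their Rock–Paper–Scissors experiment the learning rate decays as $t^{-1/2}$.

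**The question.** The target leaves the equilibrium unchanged provided that it catches up with the policy. This is automatic if the weights converge. However, LoRA writes its update as $UV^\top$, and the policy can converge while $U$ and $V$ keep moving. *Does Nash Prox still solve the $\beta$-regularized game when it averages the factors?*

**Our approach.** We study one adapter with enough rank to represent every policy, so there is no approximation error. Near equilibrium the policy fluctuates, and cyclic preferences make the fluctuations circulate in a preferred direction. A closed loop of the policy returns the factors slightly rotated. We prove that these rotations add up to a deterministic spin, and we determine how the spin acts on the policy through the target.

**Contributions.**

- We derive the slow dynamics of the factors and their average, for every game and every learning rate $\alpha t^{-a}$ with $0<a<1$ (Proposition 1).
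- For $a>1/2$ we prove local convergence to $\pi^\star_\beta$ (Theorem 1). For $a\le1/2$ we prove that convergence to $\pi^\star_\beta$ with bounded weights has probability zero in a class of weakly regularized intransitive games (Theorem 2).
- For Rock–Paper–Scissors, started from a zero adapter, we prove convergence to $\pi^\star_{\beta_\infty}$. Here $\beta_\infty=\beta$ for $a>1/2$ and $\beta_\infty=\beta+\beta_{\rm tg}$ for $a<1/2$, with an intermediate value at $a=1/2$ (Theorem 3).
- We show that averaging the product $UV^\top$ restores local convergence (Proposition 2).

## 2 Related work

**Nash Learning from Human Feedback.** Nash Prox builds on Online IPO (Calandriello et al., 2024). Last-iterate guarantees for the regularized game appear in Munos et al. (2023), Zhou et al. (2025) and Tiapkin et al. (2025). None of them covers an average of factored weights, so our results contradict none of them. Chen, He, Jordan and Yao (2026) show that preference cycles can make iterated IPO oscillate. In our Theorem 3 the policy converges, but to a different equilibrium.

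**Stochastic gradients near a manifold.** Noise-induced motion along a manifold of equilibria goes back to Katzenberger (1991). It was developed for SGD by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). The last two works already exhibit cycling under specially constructed noise. We use the same separation of time scales and the perturbed test function method (Kushner and Yin, 2003). We give a direct proof because our drift is not a gradient, our target moves and our horizon is infinite.

The imbalance $U^\top U-V^\top V$ is conserved by gradient flow (Du et al., 2018), and its drift under SGD is described by Ziyin et al. (2024). Pashakhanloo and Koulakov (2023) study random diffusion along rotations. The rotation found here is systematic, and is a geometric phase in the sense of Shapere and Wilczek (1989).

**Averaging weights.** Dereich and Kassing (2019) prove central limit theorems for averaged SGD near a manifold, with exponents $a\in(3/4,1)$, on the event that the weights converge. In federated LoRA, it is known that averaging misaligned factors from different clients distorts their product, and that aggregating products avoids this (Zhang et al., 2026; Chen, Liu and Zhu, 2026). We show that a single run creates its own misalignment, which can persist as the learning rate vanishes.

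## 3 Setting

There are $d$ prompts $x$, with probabilities $\rho_x>0$, and $n=m+1$ responses. Let $(S_x)_{yy'}=\mathcal P(y\succ y'\mid x)-\frac12$, an antisymmetric matrix. The reference $\pi^{\rm ref}$ has full support. For $b>0$, the $b$-regularized VNW $\pi^\star_b$ is the unique policy satisfying $\pi(y|x)\propto\pi^{\rm ref}(y|x)\exp((S_x\pi(x))_y/b)$ (Munos et al., 2023).

**Parametrization.** Let $E\in\mathbb R^{m\times n}$ have orthonormal rows orthogonal to $\mathbf 1$. Subscripts on $E$, $W$ and $F$ denote columns. For $W\in\mathbb R^{m\times d}$ put
$$\pi_W(y|x)\propto\pi^{\rm ref}(y|x)e^{\langle E_y,W_x\rangle},\qquad F(W)_x=ES_x\pi_W(x).$$
Every full-support policy corresponds to exactly one $W$. The matrix $W^\star_b$ of $\pi^\star_b$ is the unique solution of $bW=F(W)$.

The adapter (Hu et al., 2022) has rank $r=\min(m,d)$ and weights $\theta=\binom UV\in\mathbb R^{(m+d)\times r}$, and it represents $W=w(\theta)=UV^\top$. Write
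$$L_G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad dw_\theta^*G=L_G\theta,\qquad K_\theta G=dw_\theta\,dw_\theta^*G=UU^\top G+GVV^\top .$$
We call $\theta$ *regular* if $K_\theta\succ0$. This holds whenever $w(\theta)$ has rank $r$.

**Algorithm.** Let $\beta,\beta_{\rm tg}>0$ and $\lambda=\beta+\beta_{\rm tg}$. The state is $z_t=(\theta_t,\bar\theta_t)$, with $W_t=w(\theta_t)$, $\bar W_t=w(\bar\theta_t)$ and $\pi_t=\pi_{W_t}$. At each time $t\ge t_0$, draw $x\sim\rho$, independent $y,y'\sim\pi_t(x)$, and $p\sim{\rm Ber}(\mathcal P(y\succ y'|x))$. Let $G_t$ vanish outside column $x$, where it equals
$$\tfrac12(E_y-E_{y'})\Big[\tfrac12-p+\big\langle E_y-E_{y'},(\lambda W_t-\beta_{\rm tg}\bar W_t)_x\big\rangle\Big].\tag{1}$$
This is $\lambda/4$ times the gradient in $W$ of the sampled Nash Prox loss. The updates are
$$\theta_{t+1}=(I-\alpha_tL_{G_t})\theta_t,\qquad\bar\theta_{t+1}=(1-\kappa_t)\bar\theta_t+\kappa_t\theta_{t+1},\tag{2}$$
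with $\alpha_t=\alpha t^{-a}$ and $\kappa_t=1/(ct+1)$, where $\alpha,c>0$ and $0<a<1$.

**Proximal map.** Let $H_x\succ0$ be the covariance of $E_y$ under $\pi_W(x)$. The mean $g$ of (1) has columns
$$g_x=\rho_xH_x\big(\lambda W-\beta_{\rm tg}\bar W-F(W)\big)_x.$$
It vanishes at a unique $W=T(\bar W)$, which gives the $\lambda$-regularized VNW for the reference $\pi_{\beta_{\rm tg}\bar W/\lambda}$. There the Jacobian $M=\partial_Wg$ acts on column $x$ by
$$M_x=\rho_x(\lambda H_x-H_x\tilde S_xH_x),\qquad\tilde S_x=ES_xE^\top .$$
Since $M+M^*\succ0$, the map $T$ is smooth. Its derivative $dT$ has blocks $\beta_{\rm tg}(\lambda-\tilde S_xH_x)^{-1}$. The spectrum of $\tilde S_xH_x$ is imaginary, so $dT$ has spectral radius at most $\beta_{\rm tg}/\lambda<1$. Finally, for $\chi\in[0,1]$,
$$W=T(\chi W)\iff W=W^\star_{\lambda-\chi\beta_{\rm tg}}.\tag{3}$$
A shrunken target therefore acts exactly as additional regularization.

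**Additional notation.** We write $|\cdot|$ for the Frobenius norm and $\mathbb E_t$ for expectation given the past. The *imbalance* is $D=U^\top U-V^\top V$. It satisfies
$$|D|^2=|UU^\top|^2+|VV^\top|^2-2|W|^2.\tag{4}$$

## 4 Slow Dynamics of the Adapter

The policy relaxes quickly toward $T(\bar W)$, so the state stays near the manifold
$$\mathcal M=\{z:\ \theta\text{ is regular and }w(\theta)=T(w(\bar\theta))\}.$$
The directions $(L_\xi\theta,0)$, $\xi\in\mathbb R^{m\times d}$, are complementary to its tangent space, because $K_\theta$ is invertible. A point $z$ near $\mathcal M$ therefore has smooth coordinates $\hat z=(\hat\theta,\bar\theta)\in\mathcal M$ and $\xi$, defined by $\theta=(I+L_\xi)\hat\theta$.

**The slow equation.** On $\mathcal M$, let $\Sigma=\mathbb E[G\otimes G]$ and $K=K_\theta$. Since $\langle\xi,KMK\xi\rangle>0$ for $\xi\neq0$, the spectrum of $MK$ lies in the open right half-plane. Hence $\mathcal L(X)=MKX+XKM^*$ has an order-preserving inverse. For a centered random matrix $\xi$ with covariance $\Xi=\mathcal L^{-1}\Sigma$, define
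$$N_1=\mathbb E[(MK\xi)\xi^\top],\qquad N_2=\mathbb E[(MK\xi)^\top\xi].$$
With $\Pi_\theta$ the orthogonal projection onto $\ker dw_\theta$, put
$$f(\theta)=-\Pi_\theta\binom{N_1U}{N_2V},\qquad \mathsf A(z)=dw_\theta^*\,K_\theta^{-1}\,dT\,dw_{\bar\theta}.$$
Let $\varphi_s$ be the flow on $\mathcal M$ of
$$\dot\theta=h\,f(\theta)+\mathsf A(z)\dot{\bar\theta},\qquad\dot{\bar\theta}=k(\theta-\bar\theta).\tag{5}$$
The first term moves the factors without changing the policy. The second follows the target. The flow commutes with $z\mapsto(\theta Q,\bar\theta Q)$ for orthogonal $Q$.

The rates $h,k$ and the clock $s_t=\sum_{j<t}\delta_j$ depend on the regime:

| | $\delta_t$ | $h$ | $k$ |
|---|---|---|---|
| $a>1/2$ | $\kappa_t$ | $0$ | $1$ |
| $a=1/2$ | $\alpha_t^2$ | $1$ | $1/(c\alpha^2)$ |
| $a<1/2$ | $\alpha_t^2$ | $1$ | $0$ |

The *window* of length $\ell$ starting at time $u$ is $\{t\ge u:s_t-s_u\le\ell\}$.

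**Proposition 1 (Tracking).** *Let $\mathcal K\subset\mathcal M$ be compact, and suppose the flow from $\mathcal K$ exists on $[0,\ell]$. There are $r_0,C,\zeta>0$ such that the following holds for all large $u$. If $\hat z_u\in\mathcal K$ and $|\xi_u|\le r_0$, then with conditional probability at least $1-u^{-2}$,*
$$|z_t-\varphi_{s_t-s_u}(\hat z_u)|\le C|\xi_u|+u^{-\zeta}$$
*throughout the window, and $|\xi_t|\le u^{-\zeta}$ at its end.*

*Sketch of the proof.* A gradient step satisfies
$$(I-\alpha_tL_G)(I+L_\xi)\hat\theta=(I+L_{\xi-\alpha_tG})\hat\theta-\alpha_tL_GL_\xi\hat\theta.\tag{6}$$
The first term gives $\xi$ a covariance close to $\alpha_t\Xi$. The second then has mean close to $-\alpha_t^2\binom{N_1U}{N_2V}$. Appendix A gives the full proof, and also proves the next lemma.

Let $\Gamma=\sum_x\rho_xH_x\tilde S_xH_x$. This antisymmetric matrix measures the cyclic part of the preferences. It vanishes if every $(S_x)_{yy'}$ is a difference of scores. Also let $\Sigma_1=\mathbb E[GG^\top]$ and $\Sigma_2=\mathbb E[G^\top G]$.

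**Lemma 1 (Source of the spin).** *On $\mathcal M$, with ${\rm gap}=\max_x\|S_x\pi_W(x)\|_\infty$,*
$$16\lambda N_1=-\Gamma+\lambda\sum_x\rho_xH_x+O({\rm gap}),\qquad16\lambda N_2=\lambda\,{\rm diag}(\rho_x\operatorname{tr}H_x)+O({\rm gap}).$$
*The constants are uniform for bounded $\lambda$ and compact sets of regular $\theta$. Along (5),*
$$U^\top\dot U-\dot V^\top V=h(V^\top N_2^\top V-U^\top N_1U),\qquad\dot D=h(V^\top\Sigma_2V-U^\top\Sigma_1U),\tag{7}$$
$$\tfrac12\tfrac{d}{ds}|D|^2=h\operatorname{tr}\big[\Sigma_1(WW^\top-(UU^\top)^2)\big]+h\operatorname{tr}\big[\Sigma_2(W^\top W-(VV^\top)^2)\big].\tag{8}$$

**Why $a=1/2$?** By Lemma 1, the factors turn by an angle of order $\alpha_t^2|\Gamma|/\lambda$ per step. The average remembers about $1/\kappa_t$ steps. The angle swept within its memory is therefore of order $t^{1-2a}$, which vanishes exactly when $a>1/2$.

## 5 Limits of Nash Prox

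### 5.1 Theoretical Guarantees

**Theorem 1 (Consistency for $a>1/2$).** *Let $a>1/2$. The following hold in every game.*

1. *Let $\theta^\star$ be regular with $w(\theta^\star)=W^\star_\beta$. From a neighborhood of $(\theta^\star,\theta^\star)$, we have $\pi_t\to\pi^\star_\beta$ with probability $1-O(1/t_0)$.*
2. *Almost surely, if $\theta_t$ is bounded and $W_t$ converges to a matrix of rank $r$, then the limit is $W^\star_\beta$.*

For the converse we consider games with a fully mixed equilibrium.

**Assumption 1.** The kernel of each $S_x$ is spanned by a positive probability vector $\pi^\star_0(x)$. The matrix $W^\star_0$ of the policy $\pi_0^\star$ has rank $r$, and $(W^\star_0)^\top\Gamma W^\star_0\ne0$, with $\Gamma$ evaluated at $\pi^\star_0$. Moreover, either

- (a) $r=2$; or
- (b) $m=d$, and $\rho$ and every $\pi^\star_0(x)$ are uniform.

For odd $n$, case (a) is an open condition on the game and the reference. It allows three responses with any number $d\ge2$ of prompts, or two prompts with any odd number $n\ge3$ of responses. For Rock–Paper–Scissors it only requires that the centered reference logits of the prompts are not all collinear. Case (b) gives examples of every even rank. In both cases, once $\Gamma\ne0$, the conditions on $W^\star_0$ hold for almost every reference.

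**Theorem 2 (Inconsistency for $a\le1/2$).** *Under Assumption 1, for all $\alpha,c>0$ there is $\lambda_0>0$ with the following property. If $a\le1/2$ and $\beta+\beta_{\rm tg}\le\lambda_0$, then for every initialization and every $t_0$,*
$$\mathbb P\Big(\sup_t|\theta_t|<\infty\ \text{ and }\ \pi_t\to\pi^\star_\beta\Big)=0.$$

Both theorems are proved in Appendix B.

### 5.2 The Limit for Rock–Paper–Scissors

Take two equally likely prompts with
$$S_x=\frac12\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Let the reference logits be $\varepsilon(1,-1,0)/\sqrt2$ and $\varepsilon(1,1,-2)/\sqrt6$. Start from the zero adapter $U=0$, $V=v_0\sqrt\varepsilon\,I$, with $\bar\theta=\theta$.

**Theorem 3 (Phase diagram).** *Fix $a\in(0,1)$ and $\alpha,c,v_0,\beta,\beta_{\rm tg}>0$. If $a\ge1/2$, assume $\beta_{\rm tg}<(\sqrt2-1)\sqrt{\lambda^2+1/12}$. For every sufficiently small $\varepsilon>0$, with probability tending to one as $t_0\to\infty$, we have $\pi_t\to\pi^\star_{\beta_\infty}$, where*
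$$\beta_\infty=\begin{cases}\beta,&a>1/2,\\[2pt]\beta+\beta_{\rm tg}\dfrac{\nu^2}{1+\nu^2},&a=1/2,\\[6pt]\beta+\beta_{\rm tg},&a<1/2.\end{cases}$$
*The number $\nu$ is deterministic, and $\nu=\dfrac{c\alpha^2}{192\sqrt3\,\lambda}+O(\varepsilon)$. For $a<1/2$, moreover, $\bar\theta_t\to0$, so the target converges to the reference policy.*

The proof is in Appendix C. The theorem extends to any adapter rank larger than two, provided that initially $U=0$ and $VV^\top=v_0^2\varepsilon I$. Indeed, (2) keeps all rows of $\theta_t$ and $\bar\theta_t$ in the initial two-dimensional row space.

**How large is the error?** The exploitability of $\pi_W$ in the intended game is ${\rm SubOpt}_\beta(\pi_W)=\beta\,{\rm KL}_\rho(\pi_W\|\pi_{F(W)/\beta})$. Expanding in $\varepsilon$ with (12) below gives
$$\lim_{\varepsilon\to0}\frac{{\rm SubOpt}_\beta(\pi^\star_b)}{{\rm SubOpt}_\beta(\pi^{\rm ref})}=\frac{(b-\beta)^2}{b^2+1/12}.$$
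The values $\beta=0.01$ and $\beta_{\rm tg}=10\beta$, used in the matrix games of Tiapkin et al., satisfy the hypothesis of Theorem 3. For $a<1/2$ the effective regularization is then eleven times too large, and about a tenth of the initial exploitability remains forever. At $a=1/2$ the bias is positive, but it is small unless $c\alpha^2/\lambda$ is large.

### 5.3 Averaging the Product

Replace the target update by $\bar W_{t+1}=(1-\kappa_t)\bar W_t+\kappa_tW_{t+1}$, and continue to train the factors.

**Proposition 2.** *Let $a\le1/2$. Suppose $W^\star_\beta=w(\theta^\star)$ has rank $r$, and $\Sigma\succ0$ at $W=\bar W=W^\star_\beta$. From a neighborhood of $(\theta^\star,W^\star_\beta)$, the modified algorithm satisfies $\pi_t\to\pi^\star_\beta$ with probability $1-O(1/t_0)$.*

The hypotheses hold in Theorem 2 for small $\lambda$, and in Theorem 3 for small $\varepsilon$. The failures there are thus caused by averaging the factors, and not by the slow decay of the learning rate alone.

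## 6 Conclusion

Under intransitive preferences, the factors of a converged adapter can keep rotating. A proximal anchor built from their average then changes the game being solved, and the threshold for this is the learning rate $t^{-1/2}$. Faster decay, or averaging the product, restores local convergence.

Our results are asymptotic and concern plain stochastic gradients on a single adapter with tabular prompts. They do not determine the size of the effect in finite runs with Adam on deep networks.

## Appendix A: Analysis of the Slow Dynamics

### A.1 Proof of Proposition 1

We work in a compact tube where $\hat z$ lies near $\varphi_{[0,\ell]}(\mathcal K)$ and $|\xi|$ is small. All processes are stopped when they leave it. In the tube $G_t$ is bounded, and all constants below are uniform. Recall that $\kappa_t=o(\alpha_t)$.

**Step 1: One-step expansions.** By (6), $z_{t+1}=z'+\Delta$, where $z'$ has coordinates $(\hat z_t,\xi_t-\alpha_tG_t)$ and
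$$\Delta=\big(-\alpha_tL_{G_t}L_{\xi_t}\hat\theta_t,\ \kappa_t(\theta_{t+1}-\bar\theta_t)\big)=O(\alpha_t|\xi_t|+\kappa_t).$$
Also $W_t=T(\bar W_t)+K\xi_t+O(|\xi_t|^2)$, so $\mathbb E_tG_t=MK\xi_t+O(|\xi_t|^2)$. Here and below, operators are evaluated at $\hat z_t$. In particular $\mathbb E_t\Delta=O(\alpha_t|\xi_t|^2+\kappa_t)$.

Adding $\Delta$ changes the coordinates by their derivative at $z_t$ applied to $\Delta$, up to $O(\alpha_t|\Delta|)$. Up to $O(|\xi_t|)$, the derivative of $z\mapsto\hat z$ is $(X,\bar X)\mapsto(\Pi X+\mathsf A\bar X,\bar X)$.

Define a linear map $\mathcal Q$ on symmetric operators, and a vector field $\mathcal A$, by
$$\mathcal Q[\xi\otimes\xi]=(-\Pi L_{MK\xi}L_\xi\hat\theta,\,0),\qquad\mathcal A=(\mathsf A(\hat\theta-\bar\theta),\,\hat\theta-\bar\theta).$$
Since $L_GL_\xi={\rm diag}(G\xi^\top,G^\top\xi)$, we have $\mathcal Q[\Xi]=(f,0)$. With $R_t=\alpha_t|\xi_t|^3+(\alpha_t^2+\kappa_t)|\xi_t|+\alpha_t\kappa_t$, the expansions give
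$$\begin{aligned}
\mathbb E_t[\hat z_{t+1}-\hat z_t]&=\alpha_t\mathcal Q[\xi_t^{\otimes2}]+\kappa_t\mathcal A+O(R_t),\\
\mathbb E_t[\xi_{t+1}^{\otimes2}-\xi_t^{\otimes2}]&=-\alpha_t\mathcal L(\xi_t^{\otimes2})+\alpha_t^2\Sigma+O(R_t).
\end{aligned}\tag{9}$$
Pathwise, $\hat z_{t+1}-\hat z_t=O(\alpha_t|\xi_t|+\kappa_t)$ and $\xi_{t+1}-\xi_t=O(\alpha_t)$.

**Step 2: The transverse error.** Let $q_t=\langle\xi_t,K\xi_t\rangle^{1/2}$ and $\psi_t=\alpha_t^{0.45}+(\kappa_t/\alpha_t)\log t$. By (9),
$$\mathbb E_tq_{t+1}^2=q_t^2-2\alpha_t\langle K\xi_t,MK\xi_t\rangle+O(R_t+\alpha_t^2).$$
Take the tube thin and $u$ large. By Jensen's inequality, there is $c_1>0$ such that $\mathbb E_tq_{t+1}\le(1-c_1\alpha_t)q_t$ whenever $q_t\ge\psi_t$.

Put $P_{i,t}=\prod_{i\le j<t}(1-c_1\alpha_j)$. Both $\alpha_j$ and $\psi_j$ change by a factor $1+O(1/j)$ per step, and $1/j=o(\alpha_j)$. Hence $P_{i,t}\alpha_i\le\alpha_t$ and $P_{i,t}\psi_i\le\psi_t$.

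The martingale differences $\eta_j=q_{j+1}-\mathbb E_jq_{j+1}$ are $O(\alpha_j)$, and $\sum_{u\le j<t}P_{j+1,t}^2\alpha_j^2=O(\alpha_t)$. Azuma's inequality and a union bound give
$$\Big|\sum_{i\le j<t}P_{j+1,t}\eta_j\Big|\le\alpha_t^{0.45}\qquad\text{for all }u\le i<t,$$
except with probability $\sum_{t\ge u}2t\exp(-c_2\alpha_t^{-0.1})=o(u^{-2})$. Unroll the recursion from just after the last time at which $q_j<\psi_j$, or from $u$ if there is none. This yields
$$|\xi_t|\le C(P_{u,t}|\xi_u|+\psi_t).\tag{10}$$

**Step 3: A corrector.** Let $Y_t=\hat z_t+\mathcal Q\mathcal L^{-1}[\xi_t^{\otimes2}]$. The terms of (9) that are quadratic in $\xi_t$ cancel. The variation of $\mathcal Q\mathcal L^{-1}$ with $\hat z_t$ contributes $O(R_t)$. Therefore
$$\mathbb E_t[Y_{t+1}-Y_t]=\alpha_t^2(f,0)+\kappa_t\mathcal A+O(R_t),\qquad Y_{t+1}-Y_t=O(\alpha_t|\xi_t|+\delta_t).$$

Stop also when (10) first fails. Each of $\psi_t$, $\alpha_t\psi_t^3/\delta_t$, $\alpha_t^2/\delta_t-h$ and $\kappa_t/\delta_t-k$ is bounded by a negative power of $t$. Also $\sum_t\alpha_tP_{u,t}\le1/c_1$. So for some $\zeta_1>0$, summing over the window,
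$$\sum R_t=O(|\xi_u|+u^{-\zeta_1}),\qquad\sum\big(\alpha_t(P_{u,t}+\psi_t)+\delta_t\big)^2=O(u^{-\zeta_1}).$$
By the maximal form of Azuma's inequality, the martingale part of $Y$ stays below $u^{-\zeta_1/3}$ except with probability $o(u^{-2})$.

Since $|Y_t-\hat z_t|=O(|\xi_t|^2)$, the sequence $\hat z_t$ satisfies the integral form of (5) up to an error $O(|\xi_u|+u^{-\zeta_2})$, for some $\zeta_2>0$. Grönwall's lemma and (10) give the first claim. They also show that the tube is not left, if $r_0$ is small and $u$ is large.

At the end of the window, $\sum\alpha_j$ is at least of order $u^{\min(a,1-a)}$. So (10) gives the second claim. ∎

### A.2 Proof of Lemma 1

On $\mathcal M$, the bracket in (1) equals $\frac12-p+(S_x\pi)_y-(S_x\pi)_{y'}$. In particular, $\Sigma$ and $f$ depend only on $\theta$. Because $p\in\{0,1\}$, the square of the bracket is within $4\,{\rm gap}$ of $1/4$. With $\mathsf H={\rm diag}(\rho_xH_x)$, this gives
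$$(1-16\,{\rm gap})\,\mathsf H/8\preceq\Sigma\preceq(1+16\,{\rm gap})\,\mathsf H/8.\tag{11}$$

Now $\mathcal L(K^{-1})=M+M^*=2\lambda\mathsf H$, and $\mathcal L^{-1}$ preserves order. Thus $16\lambda\Xi=K^{-1}+O({\rm gap})$ and $16\lambda MK\Xi=M+O({\rm gap})$. The matrix $N_1$ is the sum of the diagonal blocks of $MK\Xi$, and $N_2$ is the matrix of traces of its blocks. This proves the expansions.

The expression $U^\top\dot U-\dot V^\top V$ vanishes on every velocity of the form $L_\Lambda\theta$, which gives the first identity in (7). Its symmetric part is $\dot D/2$. Contracting $\mathcal L\Xi=\Sigma$ gives $N_i+N_i^\top=\Sigma_i$, which proves the second identity. Taking its inner product with $D$ gives (8). ∎

### A.3 Consequences

**Chaining.** Let $u_0<u_1<\cdots$ be the endpoints of consecutive windows of length $\ell$, with $|\xi_{u_0}|\le r_0$. With probability $1-O(1/u_0)$, Proposition 1 applies to all of them for as long as $\hat z_{u_j}\in\mathcal K$. The tracking errors are at most
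$$\epsilon_0=C|\xi_{u_0}|+u_0^{-\zeta},\qquad\epsilon_j=(C+1)u_{j-1}^{-\zeta}\quad(j\ge1).$$
For $a>1/2$ the $u_j$ grow geometrically, so $\sum_{j\ge1}\epsilon_j=O(u_0^{-\zeta})$.

**The fast equation.** On bounded intervals of the clock $\sum\alpha_t$, the iterates follow $\dot\theta=-L_g\theta$, $\dot{\bar\theta}=0$ for as long as they remain in a fixed bounded set. Starting at time $u$, the error is $o(1)$ with probability at least $1-u^{-2}$. This is the usual ODE method (Benaïm, 1999). Here it follows directly from Azuma's inequality and Grönwall's lemma.

**Lemma 2 (Limit sets).** *Almost surely, if $\theta_t$ is bounded and $W_t\to W_\infty$ of rank $r$, then the set $\mathcal Z$ of limit points of $z_t$ is a compact subset of $\mathcal M$. It is invariant under (5) in both time directions, and $w(\bar\theta)$ is constant on it. Moreover, late windows of any fixed length are within $o(1)$ of orbits in $\mathcal Z$.*

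*Proof.* The fast orbit of a limit point consists of limit points. Along it $0=\dot W=-Kg$, so $g=0$. Hence $\mathcal Z\subset\mathcal M$, and $\beta_{\rm tg}w(\bar\theta)=\lambda W_\infty-F(W_\infty)$ on $\mathcal Z$.

Exhaust $\mathcal M$ by countably many compact sets, and apply Proposition 1 and the Borel–Cantelli lemma to each. For some $\ell>0$, all late windows of length $\ell$ then track the flow with error $o(1)$. Taking limits of windows that start, or end, near a given point of $\mathcal Z$ proves invariance. Concatenation handles longer windows. ∎

**Lemma 3 (Averaging over a window).** *Let $a\le1/2$. Suppose that a window $[u,u']$ of length $\ell$ tracks an orbit with $|\theta(s)|\le R$, with error $o(1)$. Then $\bar\theta_{u'}=(1-\vartheta)\bar\theta_u+\vartheta\mu$, where $\vartheta\in(0,1)$ and*
$$\Big|\mu-\frac1\ell\int_0^\ell\theta(s)\,ds\Big|\le(e^{k\ell}-1)R+o(1).$$
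*The product of the factors $1-\vartheta$ over consecutive windows tends to zero.*

*Proof.* By (2), $\mu$ is an average of the $\theta_{t+1}$ with weights proportional to $\kappa_t\prod_{t<j<u'}(1-\kappa_j)$. The product lies in $[e^{-k\ell}-o(1),1]$. The ratio $\kappa_t/\delta_t$ varies by a factor $1+o(1)$ over the window. Indeed, it converges to $k>0$ when $a=1/2$, and $u'/u\to1$ when $a<1/2$.

So the normalized weights agree with $\delta_t/\ell$ up to a factor $e^{k\ell}+o(1)$. The last claim follows from $\sum\kappa_t=\infty$. ∎

## Appendix B: General Games

### B.1 Proof of Theorem 1

Here $h=0$ and $k=1$. With $e=\theta-\bar\theta$, equation (5) gives $\dot e=(\mathsf A-I)e$ and $|\dot z|\le C|e|$.

**Part 1.** At $(\theta^\star,\theta^\star)$, the nonzero eigenvalues of $\mathsf A$ are those of $dT$. Hence $\|\mathsf A\|\le q<1$ nearby, in a suitable Euclidean norm. Choose a small compact neighborhood $\mathcal K$ and a small $\ell$. Chaining gives, for some $q'<1$,
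$$\|e_{u_{j+1}}\|\le q'\|e_{u_j}\|+C\epsilon_j,\qquad\max_{u_j\le t\le u_{j+1}}|z_t-z_{u_j}|\le C(\|e_{u_j}\|+\epsilon_j).$$
The sum of these displacements is $O(\|e_{t_0}\|+|\xi_{t_0}|+t_0^{-\zeta})$. If we start close enough and $t_0$ is large, the points $\hat z_{u_j}$ therefore never leave $\mathcal K$. Then $z_t$ converges to a point of $\mathcal M$ with $e=0$. By (3), its product is $W^\star_\beta$.

**Part 2.** Consider an orbit in the limit set of Lemma 2. Its velocity $\dot\theta$ lies in the range of $dw_\theta^*$, and also in $\ker dw_\theta$ because $W$ is constant. So $\theta$ is constant and $\bar\theta(s)\to\theta$. Since $w(\bar\theta)$ is constant, it equals $W_\infty$. Thus $W_\infty=T(W_\infty)$, and (3) applies. ∎

### B.2 Proof of Theorem 2

Any limit $\pi$ of $\pi^\star_\beta$ as $\beta\to0$ is an unregularized equilibrium, so $S_x\pi(x)\le0$. Pairing with the positive vector $\pi^\star_0(x)$ gives $S_x\pi(x)=0$. Hence $W^\star_\beta\to W^\star_0$ and ${\rm gap}\to0$. In particular, $W^\star_\beta$ has rank $r$ for small $\lambda$.

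Suppose the event has positive probability, and fix a path in it on which Lemma 2 holds. Then $w(\theta)=w(\bar\theta)=W^\star_\beta$ on $\mathcal Z$, so its orbits satisfy $\dot\theta=f(\theta)$. In Steps 1–3, $o(1)$ refers to $\lambda\to0$, and no constant depends on the path.

**Step 1: Uniform bounds.** By (11), $\Sigma_1$ and $\Sigma_2$ have positive definite limits as $\lambda\to0$. At a point of $\mathcal Z$ that maximizes $|D|$, the derivative (8) vanishes by invariance. This bounds $\theta$, and hence $D$, at that point. By (4), $|\theta|\le R$ on all of $\mathcal Z$, with $R$ independent of $\lambda$. It follows that $\limsup_t|\bar\theta_t|\le R$ as well.

In case (b), both limits equal $I/(8n)$. Then (7) gives $\dot D=-D/(8n)+o(1)$, and the same argument shows that $|D|=o(1)$ on $\mathcal Z$.

**Step 2: The limiting spin.** By Lemma 1, uniformly on $\mathcal Z$,
$$16\lambda f=f_0+o(1),\qquad f_0(\theta)=\Pi_\theta\binom{\Gamma U}{0}.$$
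The field $f_0$ is tangent to $\mathcal F=\{w=W^\star_0\}$, and along it $U^\top\dot U-\dot V^\top V=U^\top\Gamma U$. This matrix is antisymmetric, so $f_0$ conserves $D$. It is nonzero because $V(U^\top\Gamma U)V^\top=(W^\star_0)^\top\Gamma W^\star_0$. So $f_0$ has no zero on $\mathcal F$.

We claim that there is a unit vector $v$ with $v^\top W^\star_0\ne0$ such that
$$\sup_\ell\Big|\int_0^\ell v^\top U(s)\,ds\Big|\le C$$
for all orbits of $f_0$ starting in $\mathcal F\cap\{|\theta|\le R\}$. In case (b) we only consider orbits with $D=0$.

*Case (a).* The set $\mathcal F=\{(UX,VX^{-\top}):X\in GL_2\}$ is four-dimensional, and $\pm\theta$ lie in the same component. The map $D$ from $\mathcal F$ to the symmetric matrices is proper by (4). It is also a submersion. Indeed, for symmetric $X$, the direction $(UX,-VX)$ changes it by $X\theta^\top\theta+\theta^\top\theta X$.

By Ehresmann's theorem a proper submersion is a fiber bundle, and a bundle over $\mathbb R^3$ is trivial. So each component of $\mathcal F$ meets each level set of $D$ in a single circle. Since $f_0$ has no zero, the orbit of $\theta$ reaches $-\theta$ after a time $s_*$, which is bounded on compact sets. The field is odd, so $\theta(s+s_*)=-\theta(s)$. The claim follows for any $v$ with $v^\top W_0^\star\neq0$.

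*Case (b).* The factorizations of $W^\star_0$ with $D=0$ are $\theta_*Q$, for a fixed $\theta_*$ and orthogonal $Q$. The field $f_0$ is tangent to this set and commutes with $Q$. Its orbits are therefore $\theta_*e^{s\Omega}Q$, for a fixed antisymmetric $\Omega\ne0$. The matrices $U_*$ and $W^\star_0$ are invertible. Any unit vector $v$ with $U_*^\top v$ in the range of $\Omega$ proves the claim.

**Step 3: Return to small $\lambda$.** Put $\eta=|v^\top W^\star_0|/(10R)$, and choose $\ell_0$ with $C/\ell_0\le\eta$. By Step 1 and compactness, the $\theta$-components of points of $\mathcal Z$ are within $o(1)$ of the starting points covered by the claim. By continuous dependence, for small $\lambda$ every orbit in $\mathcal Z$ satisfies
$$\Big|\frac1\ell\int_0^\ell v^\top U(s)\,ds\Big|\le2\eta,\qquad\ell=16\lambda\ell_0.$$
Since $k\le1/(c\alpha^2)$, we also have $(e^{k\ell}-1)R\le\eta$ for small $\lambda$.

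**Step 4: Contradiction.** Lemmas 2 and 3 give $\limsup_t|v^\top\bar U_t|\le3\eta$. As $\bar U_t\bar V_t^\top\to W^\star_\beta$, we obtain
$$|v^\top W^\star_\beta|\le3\eta R=0.3\,|v^\top W^\star_0|.$$
This is false for small $\lambda$. ∎

### B.3 Proof of Proposition 2

The proof of Proposition 1 used only that the target moves by $\kappa_t$ times a smooth function of the state. It therefore applies to $(\theta,\bar W)$, with $\dot{\bar W}=k(T(\bar W)-\bar W)$. Identity (8) is unchanged.

Choose a norm and a closed ball $\mathcal B$ around $W^\star_\beta$ on which $T$ is a $q$-contraction, all matrices have rank $r$, and $\Sigma\succ0$. By (4) and (8), there is $R>|D(\theta^\star)|$ such that $\frac d{ds}|D|^2\le-1$ whenever $|D|\ge R$ and $\bar W\in\mathcal B$. Thus
$$\mathcal K=\{z\in\mathcal M:\ \bar W\in\mathcal B,\ |D|\le R+1\}$$
is compact and forward invariant. After a window of unit length, the flow brings $|D|$ below $R+1$ by a fixed margin. In window $j$ the iterates satisfy
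$$\|\bar W_{t+1}-W^\star_\beta\|\le(1-(1-q)\kappa_t)\|\bar W_t-W^\star_\beta\|+C\kappa_t(\epsilon_j+\alpha_t).$$
When the errors are small, induction keeps every $\hat z_{u_j}$ in $\mathcal K$. Since $\epsilon_j\to0$, we get $\bar W_t\to W^\star_\beta$, and then $W_t\to W^\star_\beta$. ∎

## Appendix C: Proof of Theorem 3

**Step 1: Rescaling.** Take the rows of $E$ to be $(1,-1,0)/\sqrt2$ and $(1,1,-2)/\sqrt6$. With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\gamma=1/\sqrt{12}$, we have $\tilde S_x=3\gamma J$ and
$$F(W)=\gamma J(W+\varepsilon I)+O(|W|^2+\varepsilon^2).\tag{12}$$
Measure $\theta,\bar\theta$ in units of $\sqrt\varepsilon$, and $W,\bar W,g$ in units of $\varepsilon$. The operator $MK\Xi$ does not change when $K$ is rescaled.

Where $V$ is invertible, use $(V,\bar\theta)$ as coordinates on $\mathcal M$. Then (5) extends smoothly to $\varepsilon=0$. So does the fast equation, after a constant change of time. At $\varepsilon=0$ we have $H_x=I/3$ and ${\rm gap}=0$. Thus
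$$T(\bar W)=B+\tau\bar W,\qquad B=(\lambda-\gamma J)^{-1}\gamma J,\qquad\tau=\beta_{\rm tg}(\lambda-\gamma J)^{-1},$$
and Lemma 1 gives
$$N_1=\frac1{48}\Big(I-\frac\gamma\lambda J\Big),\qquad N_2=\frac I{48},\qquad\dot D=-\frac h{24}D.\tag{13}$$

Identify $xI+yJ$ with $x+iy$. Call a state *complex* if all four of its blocks have this form. For such matrices, $|\cdot|$ now denotes the complex modulus. At $\varepsilon=0$ both the fast and the slow equations preserve complex states, and the initial state is complex. On complex states $K_\theta$ is the scalar $|U|^2+|V|^2$. So the operator norm of $\mathsf A$, over all real directions, satisfies
$$\|\mathsf A\|^2\le|\tau|^2K_{\bar\theta}/K_\theta.\tag{14}$$
For $a\ge1/2$, the hypothesis of the theorem says that $|\tau|<\sqrt2-1$.

**Step 2: Reaching $\mathcal M$.** At $\varepsilon=0$, the fast equation gives $\dot W=-\frac16K_\theta(\lambda-i\gamma)(W-B)$. It conserves $D=-v_0^2$, so $K_\theta\ge v_0^2$. Hence $W\to B$ exponentially, and the state converges to some $z^0\in\mathcal M$.

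Near $z^0$, the quantity $\langle W-T(0),K_\theta^{-1}(W-T(0))\rangle$ decays exponentially along the fast flow, uniformly for small $\varepsilon$. The speed is $O(|W-T(0)|)$. So for small $\varepsilon$ the fast orbit converges to a point $z^\varepsilon$ of the corresponding manifold, and $z^\varepsilon\to z^0$.

Fix such an $\varepsilon$ and any neighborhood of $z^\varepsilon$. By the ODE method, the iterates enter that neighborhood with probability tending to one as $t_0\to\infty$. It remains to follow (5) from $z^\varepsilon$.

**Step 3: The spin at $\varepsilon=0$.** On $\{D=0\}$ the field $f$ preserves $W$ and $D$, so $f(\theta)=\Omega(\theta)\theta J$ for a scalar $\Omega(\theta)$. Insert this in (7). Using $PJ+JP=(\operatorname{tr}P)J$ for symmetric $P$, and $U^\top JU=(\det U)J$, we find
$$\Omega(\theta)=\frac\gamma{48\lambda}\cdot\frac{\det U}{\operatorname{tr}(U^\top U)}.$$
The last ratio attains its maximum $1/2$ at complex $U$. So there $\Omega=\gamma/(96\lambda)$, and the derivative of $\Omega$ vanishes.

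Put $\omega=h\gamma/(96\lambda)$ and $e=k(\theta-\bar\theta)-\omega\bar\theta J$. Note that $\mathsf A(\bar\theta J)=0$. Wherever $hf(\theta)=\omega\theta J$, equation (5) therefore becomes
$$\dot\theta=\omega\theta J+\mathsf Ae,\qquad\dot{\bar\theta}=\omega\bar\theta J+e,\qquad\dot e=k(\mathsf A-I)e.\tag{15}$$
This holds everywhere if $h=0$, and on complex states with $D=0$ if $h=1$.

**Step 4: The orbit of $z^0$ for $a\ge1/2$.** Along it, $D=-v_0^2\exp(-hs/24)$ and $K_\theta=\sqrt{4|W|^2+D^2}$. Let $\mu=\sqrt{4|B|^2+D^2}$, which converges to some $\mu_\infty>0$. From $W=B+\tau\bar W$ and $2|\bar W|\le K_{\bar\theta}$ we obtain
$$|K_\theta-\mu|\le|\tau|K_{\bar\theta},\qquad\dot K_{\bar\theta}\le k(K_\theta-K_{\bar\theta})\le k\big(\mu-(1-|\tau|)K_{\bar\theta}\big).$$
So the orbit is bounded. It exists for all time, because $|V|^2\ge|D|>0$. Moreover,
$$\limsup K_{\bar\theta}\le\frac{\mu_\infty}{1-|\tau|},\qquad\liminf K_\theta\ge\frac{(1-2|\tau|)\mu_\infty}{1-|\tau|}.$$

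The limit set of the orbit is thus a compact invariant subset of $\mathcal M$, and (15) holds on it. By (14), on this set $\|\mathsf A\|^2\le|\tau|^2/(1-2|\tau|)<1$. Hence $|e|$ decays at a uniform exponential rate there. Invariance then forces $e=0$ on the limit set.

**Step 5: The case $a>1/2$.** Take a point of the limit set in Step 4. There $\theta=\bar\theta$ and $\|\mathsf A\|\le|\tau|<1/2$. So $\|\mathsf A\|\le1/2$ in a fixed neighborhood, for all small $\varepsilon$.

As $\varepsilon\to0$, the orbit of $z^\varepsilon$ passes arbitrarily close to this point. From then on $e$ decays exponentially and $|\dot z|\le C|e|$. The orbit therefore converges to a regular point $(\theta^\star,\theta^\star)$, and $w(\theta^\star)=W^\star_\beta$ by (3). One long window of Proposition 1, followed by Theorem 1, proves this case.

**Step 6: The case $a=1/2$.** At $\varepsilon=0$, the equation $e=0$ means $\bar\theta=k\theta(k+\omega J)^{-1}$. Hence
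$$\bar W=\chi W,\qquad\chi=\frac{k^2}{k^2+\omega^2},\tag{16}$$
and $W=(1-\chi\tau)^{-1}B$. The complex states with $e=0$ and $D=0$ therefore form a single circle $s\mapsto z\exp(\omega sJ)$. By Step 4, it attracts the orbit of $z^0$.

We check that this circle is linearly stable in all real directions. Linearize in the frame rotating at speed $\omega$.

- By (13), the variation $\delta D$ decays at rate $1/24$.
- On $\{\delta D=0\}$, the linearization agrees with that of (15), because $\Omega$ has zero derivative. By (14), $\|\mathsf A\|\le|\tau|<1$ on the circle, so $\delta e$ decays exponentially.
- If also $\delta e=0$, then $\delta\bar W=\chi\,\delta W$. Thus $\delta W=\chi\tau\,\delta W$, so $\delta W=0$. Together with $\delta D=0$, this makes the variation tangent to the circle.

So the circle is a hyperbolic sink of the induced flow on $\mathcal M/SO(2)$. By the implicit function theorem it persists for small $\varepsilon$, and its basin contains $z^\varepsilon$.

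The perturbed orbit is again a rigid rotation, now with speed $\omega_\varepsilon=\omega+O(\varepsilon)$. The equation $\dot{\bar\theta}=k(\theta-\bar\theta)$ then gives (16) exactly, with $\omega_\varepsilon$ in place of $\omega$. By (3), the policy on this circle is $\pi^\star_{\beta_\infty}$, with
$$\nu=\frac{\omega_\varepsilon}k=\frac{c\alpha^2}{192\sqrt3\,\lambda}+O(\varepsilon).$$

One long window brings the iterates near the circle. Choose $\ell$ so that, near the circle, the flow halves the distance to it at every time in $[\ell/2,\ell]$. By chaining, the distances at the window endpoints satisfy $d_{j+1}\le d_j/2+C\epsilon_j$. So the iterates stay near the circle and converge to it.

**Step 7: The case $a<1/2$.** Now $k=0$, and $\bar\theta$ is a parameter of the flow. First let $\varepsilon=0$ and $\bar W=0$. By (13) and Step 3, the orbit of $z^0$ converges to a circle with $D=0$, which rotates at speed $\omega\ne0$. This circle is a hyperbolic sink modulo rotations, since $D$ gives coordinates transverse to it.

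The circle therefore persists for small $\varepsilon$ and small $\bar W$, with a speed $\omega'$ bounded away from zero. For $\bar W=0$ its basin contains $z^\varepsilon$. Near these circles, $\dot\theta-\omega'\theta J$ decays exponentially along the flow. Integrating gives
$$\Big|\int_0^\ell\theta(s)\,ds\Big|\le C\qquad\text{for all }\ell.\tag{17}$$

Fix a small $\eta>0$. Let $\mathcal B$ be the closed $\eta$-neighborhood of the segment from $0$ to the initial target $\binom0{v_0I}$. It is convex, and $w=O(\eta)$ on it. Let $\mathcal K$ consist of the points of $\mathcal M$ with $\bar\theta\in\mathcal B$ and with $\theta$ within $\eta$ of the corresponding circle. One long window brings $\hat z_t$ into $\mathcal K$.

Choose $\ell$ so large that each window halves the distance to the circle and $C/\ell\le\eta/2$. By Lemma 3 and (17), each window replaces $\bar\theta$ by a convex combination of itself and a point of norm at most $\eta$. So $\bar\theta_{u_j}$ stays in $\mathcal B$. By chaining and induction, $\hat z_{u_j}\in\mathcal K$ for all $j$, with probability tending to one.

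On this event $\xi_t\to0$, and the distance to the circles tends to zero. By the Borel–Cantelli lemma, all late windows of any fixed length $\ell$ track the flow. Lemma 3 and (17) then give $\limsup_t|\bar\theta_t|\le C/\ell$ for every integer $\ell$. Hence $\bar\theta_t\to0$ and $W_t\to T(0)=W^\star_\lambda$. ∎
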